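\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\bs}{\boldsymbol{\beta}_*}
\newcommand{\bh}{\hat{\boldsymbol{\beta}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{Var}}

\begin{document}

\title{Sharp Consistency Conditions for Penalized MT-Estimators in High-Dimensional Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalized MT-estimators fit a generalized linear model by adding a penalty to a bounded, nonconvex loss. Valdora and Agostinelli proved that, for a fixed number $p$ of covariates, they are consistent if the penalty at the true parameter tends to zero. We replace this result by a finite-sample bound that holds for every $p$, every distribution of the covariates and every penalty, under adversarial contamination and without restricting the parameter space. When $p$ is much larger than the sample size $n$, a concave penalty must meet one more condition: it must reach the level $\tau_n^2$ at $\tau_n=\{\log(p/n)/n\}^{1/2}$. We show that this is necessary up to a constant factor. We also show that, with $k$ coefficients of unit size, every convex coordinatewise penalty, however it is tuned, can require $n\gtrsim k^2\log(p/n)$ observations. SCAD and MCP need only $n\gg k\log(ep/k)$ and attain the minimax rate. Finally, we extend the results on the order of convergence, variable selection and asymptotic normality to dimensions that may be nearly exponential in $n$.
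\end{abstract}

\section{Introduction}

Generalized linear models (GLMs) are often fitted to data with more covariates than observations. The standard approach adds to the loss a penalty such as the lasso \citep{tib}, SCAD \citep{fanli} or MCP \citep{zhang}. If the data may contain outliers of high leverage, it is natural to take the loss bounded. This was done by \citet{smucler} for linear regression and by \citet{bianco22,bianco23} for logistic regression, the second paper allowing the dimension to diverge. A different proposal for GLMs, based on a robust quasi-likelihood, is due to \citet{avella}.

\citet{va} penalized the MT-estimators of \citet{vy}, which apply a bounded loss to a transformed response. Their Theorem 1 says that the global minimizer is consistent whenever the penalty at the true parameter $\bs$ tends to zero. They then derive rates, variable selection and asymptotic normality. These asymptotic results are for fixed $p$, while the simulations in that paper go up to $p=1600$ with $n=50$.

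For $p>n$, the available results on nonconvex robust losses restrict the size of the parameter. \citet{loh} studies stationary points near $\bs$ under an $\ell_1$ constraint, and \citet{mei} study stationary points in a Euclidean ball. The closest result to ours is that of \citet{beyhum}. They treat the unconstrained global minimizer of a bounded Lipschitz loss with the lasso penalty, assuming bounded covariates, a curvature condition and $\|\bs\|_1^2\log(np)/n\to0$. They leave SCAD, MCP and risk bounds without identifiability for future work. Global minimizers with concave penalties are well understood for least squares \citep{zz}. In exponential families, robust risk bounds for arbitrary designs were obtained by \citet{chen} for a different procedure, which selects among models by pairwise tests.

In this paper we determine what becomes of the consistency theorem of \citet{va} when $p$ is arbitrary. Theorem~\ref{th:main} bounds the excess risk, up to a term of order $1/n$, by four times the sum of the penalty at $\bs$, the fraction of outliers, and the amount by which the penalty falls short of an explicit reference penalty. Theorem~\ref{th:nec} shows that the resulting conditions for consistency are sharp in order. In particular, a restriction on $\|\bs\|_1$ such as that of \citet{beyhum} cannot be removed, for the lasso or for any other convex coordinatewise penalty, whereas SCAD and MCP need none. Minimal penalty levels are known for least squares \citep{birge,bellec}. What is particular to a bounded loss is that it also imposes a maximal level, and a convex penalty may be unable to respect both. Theorems~\ref{th:rate} and~\ref{th:oracle} carry the order of convergence and the oracle property over to high dimensions.

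The upper bounds use two known devices. One is symmetrization with a negative quadratic term \citep{lee,liang}. The other is the random rounding of coefficients, which goes back to Maurey \citep{pisier} and was used to justify $\ell_1$ penalties by \citet{barron}. We round only the small coefficients and control the large ones combinatorially. This is why no bound on the parameter is needed.

Section~\ref{sec:model} describes the loss and Section~\ref{sec:pen} the estimators. Section~\ref{sec:sel} gives a rule for choosing the penalty parameters. The results are stated in Section~\ref{sec:res}, and Section~\ref{sec:con} concludes. The proofs are in Appendix~\ref{sec:proofs}.

\section{The MT loss}\label{sec:model}

Let $\x=(x_0,x_1,\dots,x_p)^\top$ with $x_0=1$. Given $\x$, the response $y$ follows a known one-parameter family, which we index by the linear predictor $\eta=\x^\top\bs$. We write $\E_\eta$ for expectation under this conditional law. Given a transformation $t$ and a bounded function $\rho$, with $\psi=\rho'$, set
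\[
\Gamma_\eta(\gamma)=\E_\eta\,\rho(t(y)-\gamma),\qquad M(\eta)=\arg\min_\gamma\Gamma_\eta(\gamma),\qquad \ell(y,\eta)=\rho(t(y)-M(\eta)).
\]
Thus $M$ is the function $m\circ g^{-1}$ of \citet{va}, and their known scale is absorbed in $\rho$. We write $\ell'$ for $\partial\ell/\partial\eta$. The following assumptions concern only the family and the loss.

\begin{itemize}
\item[A1] $\rho$ is even, nondecreasing on $[0,\infty)$ and equal to $1$ outside a bounded interval. Also $\rho(0)=0$, $\rho''$ exists and is Lipschitz, and $\rho''(0)>0$.
\item[A2] There is $\kappa_0\in(0,1]$ such that $\Gamma_\eta(\gamma)-\Gamma_\eta(M(\eta))\ge\kappa_0\min\{1,(\gamma-M(\eta))^2\}$ for all $\eta,\gamma$.
\item[A3] $M$ is differentiable with $M'>0$. There are finite measurable functions $K,V\ge1$ such that $\ell'(y,\cdot)$ is $K(y)$-Lipschitz and, for all $\eta$ and $|a|\le1$,
\[
\E_\eta K(y)\le V(\eta),\qquad M'(\eta)^2\le V(\eta),\qquad |M'(\eta+a)-M'(\eta)|\le V(\eta)|a|.
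\]
\end{itemize}

Tukey's bisquare satisfies A1, although it is excluded by assumption C2 of \citet{va}.

\begin{proposition}\label{pr:ex}
Assume A1. Then A2 and A3 hold in the following models.
\begin{itemize}
\item[(a)] The normal model $y\sim N(\eta,1)$ with $t(y)=y$. Here $M(\eta)=\eta$ and $K,V$ are constant.
\item[(b)] The Poisson model with log link and $t(y)=\sqrt y$, provided that $M$ is uniquely defined and strictly increasing and $\E_\eta\psi'(t(y)-M(\eta))\neq0$ for all $\eta$. Here $K(y)=C(1+y)$ and $V(\eta)=C'(1+e^\eta)$.
\end{itemize}
The proviso in (b) holds for $\rho(\cdot/c)$ whenever the tuning constant $c$ is large enough.
\end{proposition}

This proviso consists of assumptions A2 and C3 of \citet{va}.

We measure the error by the excess risk $D(\be)=\E\ell(y,\x^\top\be)-\E\ell(y,\x^\top\bs)$. By A1 and A2,
\begin{equation}\label{eq:D}
\kappa_0\,d^2(\be)\le D(\be)\le C d^2(\be),\qquad d^2(\be)=\E\min\{1,(M(\x^\top\be)-M(\x^\top\bs))^2\}.
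\end{equation}
So $D$ is a prediction error on the transformed scale, and it is meaningful even if $\bs$ is not identifiable. Throughout,
\[
\nu=\max\{1,\|\psi\|_\infty^2\}/\kappa_0,\qquad C_0=41\nu,\qquad N=\max\{n,p+1\}.
\]
We put $S=\{0\}\cup\{j:\beta_{*j}\ne0\}$ and $s=|S|$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_0$ counts nonzero entries.

\section{Penalized MT-estimators for contaminated samples}\label{sec:pen}

Let $(y_i,\x_i)$, $1\le i\le n$, be independent copies of $(y,\x)$. We observe a sample $(\tilde y_i,\tilde\x_i)$ that agrees with them for $i$ in a set $I$ and is arbitrary otherwise. Put $\varepsilon=1-|I|/n$. Both $I$ and the outliers may depend on the whole clean sample. Let
\[
L_n(\be)=\frac1n\sum_{i=1}^n\ell(\tilde y_i,\tilde\x_i^\top\be).
\]
A penalty is any function $P:\R^{p+1}\to[0,\infty)$, possibly depending on the data. The penalized MT-estimator minimizes $L_n+P$ over $\R^{p+1}$. Our upper bounds apply to every $\bh$ such that
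\begin{equation}\label{eq:est}
L_n(\bh)+P(\bh)\le L_n(\bs)+P(\bs),
\end{equation}
and hence to every global minimizer.

We call $P$ \emph{coordinatewise} if $P(\be)=\sum_{j=1}^pJ(|\beta_j|)$ with $J$ nondecreasing and $J(0)=0$. Examples are the lasso, $J(u)=\lambda u$, and the ridge, elastic net and bridge penalties. MCP has $J'(u)=(\lambda-u/\alpha)_+$ with $\alpha>0$. SCAD has $J'(u)=\min\{\lambda,(\alpha\lambda-u)_+/(\alpha-1)\}$ with $\alpha>2$. They satisfy, respectively,
\begin{equation}\label{eq:J}
\tfrac12\min\{\lambda u,\alpha\lambda^2\}\le J(u)\le\tfrac{\alpha}{2}\lambda^2,
\qquad
\min\{\lambda u,\lambda^2\}\le J(u)\le\tfrac{\alpha+1}{2}\lambda^2 .
\end{equation}

A penalty has to be compared with the scale of the covariates, which we measure by
\begin{equation}\label{eq:sigma}
\sigma^2=\max_{0\le j\le p}\Big\{\frac1n\sum_{i\in I}K(y_i)x_{ij}^2+\E K(y)x_j^2\Big\}\in[1,\infty].
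\end{equation}
Outliers do not enter $\sigma$. For example, $\sigma=O_\PP(1)$ for any $p$ if the covariates are uniformly bounded and $\E K(y)=O(1)$. The same holds if $K$ is constant, each covariate is standard normal and $\log p=O(n)$.

The \emph{reference penalty} is
\[
Q(\be)=\inf_{\tau>0}\Big\{\sum_{j=0}^p\min\{\tau^2,\sigma\tau|\beta_j|\}+\frac Nn e^{-n\tau^2}\Big\},
\]
with $\infty\cdot0=0$. The \emph{deficit} of $P$ is
\[
\Delta(P)=\sup_{\be}\{C_0Q(\be)-P(\be)\}_+ .
\]
It follows from the definitions that, for any set $U$ of coordinates and any $\tau>0$,
\begin{equation}\label{eq:def}
P(\be)\ge C_0\sum_{j\notin U}\min\{\tau^2,\sigma\tau|\beta_j|\}\ \text{ for all }\be
\quad\Longrightarrow\quad
\Delta(P)\le C_0\Big\{|U|\tau^2+\frac Nne^{-n\tau^2}\Big\}.
\end{equation}

\section{Choice of the penalty parameters}\label{sec:sel}

Let $\hat\sigma$ be a finite, possibly random, upper bound for $\sigma$. For $\tau>0$ let $P_\tau$ be either MCP with $\lambda=2C_0\hat\sigma\tau$ and $\alpha=1/(2C_0\hat\sigma^2)$, or SCAD with $\lambda=C_0\hat\sigma\tau$ and a fixed $\alpha$. We choose $\tau$ together with $\be$ by minimizing the information criterion
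\begin{equation}\label{eq:ic}
L_n(\be)+P_\tau(\be)+C_0\Big\{\tau^2+\frac Nne^{-n\tau^2}\Big\}.
\end{equation}
This is the penalized MT-estimator whose penalty is the infimum over $\tau$ of the last two terms. By \eqref{eq:J}, that penalty has deficit zero. The rule uses neither $s$ nor $\varepsilon$.

\section{Asymptotic and robustness results}\label{sec:res}

Assumptions A1--A3 are in force from now on. In asymptotic statements the family and the loss are fixed, while $p$, $\bs$, $P$ and the law of $\x$ may change with $n$.

\subsection{Consistency}

\begin{theorem}[Consistency in any dimension]\label{th:main}
Let $n$, $p$, $\bs$ and the law of $\x$ be arbitrary, and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all contaminations, all penalties $P$ and all $\bh$ satisfying \eqref{eq:est},
\[
D(\bh)\le4\{P(\bs)+\Delta(P)+\varepsilon\}+\frac{2C_0\log(1/\delta)}{n}.
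\]
\end{theorem}

For $p>n$ we write
\[
\tau_n=\sqrt{\log(p/n)/n}.
\]

\begin{corollary}\label{co:cons}
\begin{itemize}
\item[(a)] Let $p$ and the law of $(y,\x)$ be fixed, with $\PP(\uu^\top\x=0)<1$ for all $\uu\ne\mathbf 0$. If $P(\bs)+\varepsilon\to0$ almost surely, then $\bh\to\bs$ almost surely.
\item[(b)] Let $p/n\to\infty$, $\tau_n\to0$ and $\varepsilon=o_\PP(1)$, and let $\PP(\sigma\le\bar\sigma)\to1$ for a constant $\bar\sigma$. If $P$ is coordinatewise with $J$ concave and
\begin{equation}\label{eq:level}
J(\tau_n)\ge2C_0\bar\sigma\tau_n^2,
\end{equation}
then $D(\bh)\le4P(\bs)+o_\PP(1)$.
\end{itemize}
\end{corollary}

Part (a) gives, under A1--A3, the conclusion of Theorem 1 of \citet{va}, with identifiability in place of their bound B8 on the mass of hyperplanes. Part (b) says that their condition $P(\bs)\to0$ still suffices in high dimensions once \eqref{eq:level} is added. With $\lambda$ a suitable multiple of $\tau_n$, the lasso is therefore consistent if $\|\bs\|_1\tau_n\to0$. SCAD and MCP are consistent if $s\tau_n^2\to0$, however large the coefficients are. The next theorem is a converse.

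\begin{theorem}[Necessary conditions]\label{th:nec}
Let $p\ge3n$, $\tau_n\to0$ and $\varepsilon=0$. Consider either of the following cases.
\begin{itemize}
\item[(a)] $\bs=\mathbf0$, and the family satisfies $\E_0\psi^2(t(y)-M(0))>0$. This holds in both models of Proposition~\ref{pr:ex}.
\item[(b)] The model is normal, $\beta_{*j}=R$ for $1\le j\le k$, and the other coefficients vanish. Here $1\le k\le n$ and $R\ge1$ may depend on $n$.
\end{itemize}
There exist $c>0$, depending only on the family and the loss, and jointly normal covariates with $N(0,1)$ marginals, such that the following holds with probability tending to one. For every coordinatewise penalty and every $\bh$ with
\[
L_n(\bh)+P(\bh)\le\inf(L_n+P)+c\qquad\text{and}\qquad D(\bh)\le c,
\]
we have $J(\tau_n)\ge c\tau_n^2$. In case (b) we also have $kJ(R/2)\le2$ and, if $J$ is convex,
\begin{equation}\label{eq:convex}
\|\bs\|_1\tau_n\le4/c .
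\end{equation}
Each active covariate is independent of all the others. If $p\le7n$, all the covariates are independent.
\end{theorem}

\begin{remark}
The event in Theorem~\ref{th:nec} does not depend on $J$. So if \eqref{eq:convex} fails, no convex $J$ gives a consistent estimator, even if it is chosen with knowledge of both the data and $\bs$. For $R=1$ this means that $n\gtrsim k^2\log(p/n)$ is required. As an example, take $p=3n$ independent standard normal covariates, of which $k=\lfloor n^{2/3}\rfloor$ have coefficient one. The lasso, ridge and elastic net MT-estimators are inconsistent for every tuning, while Corollary~\ref{co:minimax} below gives $D(\bh)=O_\PP(n^{-1/3}\log n)$ for SCAD and MCP. The theorem concerns global minimizers and does not rule out good local ones.
\end{remark}

\subsection{Rates, variable selection and asymptotic normality}

\begin{corollary}[Minimax rate]\label{co:minimax}
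Let $\bh$ satisfy \eqref{eq:est} for the MCP-based penalty of Section~\ref{sec:sel}. With probability at least $1-\delta$,
\[
D(\bh)\le\frac{8C_0\,s\log(eN/s)+2C_0\log(1/\delta)}{n}+4\varepsilon .
\]
For SCAD the same holds with $8C_0$ replaced by $4(\alpha+1)C_0^2\hat\sigma^2$.
\end{corollary}

For MCP the constants depend neither on the covariates nor on $\bs$, and overestimating $\sigma$ costs nothing. When $p\ge n$, the order $s\log(ep/s)/n$ cannot be improved. Indeed, in the normal model with independent standard normal covariates, $D(\be)\asymp\min\{1,\|\be-\bs\|^2\}$, and this is the minimax rate of sparse linear regression \citep{raskutti}.

To estimate $\bs$ itself we need a condition on the covariates.

\begin{itemize}
\item[B1] There is $\kappa>0$ such that $D(\be)\ge\kappa\min\{1,\|\be-\bs\|^2\}$ for all $\be$.
\end{itemize}

This involves only the population and needs no moments. By Lemma~\ref{le:design} it holds, with $\kappa$ independent of $p$, if for some $r>0$
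\begin{equation}\label{eq:sb}
\PP(|\x^\top\bs|\le1/r,\ |\uu^\top\x|\ge r)\ge r\qquad\text{for all unit vectors }\uu .
\end{equation}
Put $Q_\tau(\be)=\sum_{j\notin S}\min\{\tau^2,\tau|\beta_j|\}$.

\begin{theorem}[Order of convergence]\label{th:rate}
Assume B1 and fix $\bar\sigma\ge1$. There are $c_1,C_1,C_2>0$, depending only on $\nu,\kappa,\bar\sigma$, such that for each $\tau>0$ and $\delta\in(0,1/2)$ the following holds with probability at least $1-2\delta$. Consider any contamination with $\sigma\le\bar\sigma$, and any $P$ and $a\ge0$ such that
\begin{itemize}
\item[P1] $P(\be)\ge C_1Q_\tau(\be)+\{P(\bs)-a\|\be-\bs\|-\kappa\|\be-\bs\|^2/8\}_+$ for all $\be$;
\item[P2] $P(\bs)+s\tau^2+(N/n)e^{-n\tau^2}+\varepsilon+\log(1/\delta)/n\le c_1$.
\end{itemize}
Then every $\bh$ satisfying \eqref{eq:est} obeys
\[
\|\bh-\bs\|^2+Q_\tau(\bh)\le C_2\Big\{a^2+\frac{s+pe^{-n\tau^2}+\log(1/\delta)}{n}+\varepsilon\Big\}.
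\]
The statement remains true if $S$ is replaced by any larger fixed set of coordinates.
\end{theorem}

\begin{remark}\label{re:rate}
For the lasso, and for SCAD and MCP with fixed $\alpha$, P1 holds with $a=\lambda\sqrt s$ once $\lambda/\tau$ exceeds a constant. Taking $n\tau^2$ a large multiple of $\log(e(p+1)/s)$ and $\lambda\asymp\tau$ gives the squared error $s\log(e(p+1)/s)/n+\varepsilon$ in every dimension. For the lasso P2 requires $\lambda\|\bs\|_1$ to be below a constant, which matches \eqref{eq:convex} in order when $p\ge n^{1+\gamma}$ for a fixed $\gamma>0$.

For SCAD and MCP one may take $a=0$ if the nonzero slopes exceed $\lambda\{\alpha+2\sqrt{(\alpha+1)/\kappa}\}$ in absolute value. In that case $J(|\beta_j|)<J(|\beta_{*j}|)$ forces $|\beta_j|<\alpha\lambda$, and hence $\kappa(\beta_j-\beta_{*j})^2/8\ge\sup J$.

For fixed $p$ and $\varepsilon=0$, let $S$ contain all coordinates and take $\tau=n^{-1/4}$. The theorem gives the order $a+n^{-1/2}$, as in Theorem 2 of \citet{va}.
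\end{remark}

We turn to the oracle property. With $\eta=\x^\top\bs$, define
\[
\mathbf A=\E\{\psi'(t(y)-M(\eta))M'(\eta)^2\x_S\x_S^\top\},\qquad
\mathbf B=\E\{\ell'(y,\eta)^2\x_S\x_S^\top\}.
\]

\begin{itemize}
\item[B2] $\sigma=O_\PP(1)$. The moments $\E[\{K(y)^2+V(\eta)^2\}(\uu^\top\x_S)^4]$ are bounded uniformly in $n$ and in unit vectors $\uu$. The smallest eigenvalue of $\mathbf B$ is bounded away from zero.
\end{itemize}

\begin{theorem}[Oracle property]\label{th:oracle}
Assume $\varepsilon=0$, B1 with $\kappa$ independent of $n$, and B2. Let $P$ be SCAD or MCP, with fixed $\alpha$ and a possibly random $\lambda$ such that, in probability,
\[
s\lambda^2\to0,\qquad\frac{n\lambda^2}{s+\log p}\to\infty,\qquad\min_{j\in S\setminus\{0\}}\frac{|\beta_{*j}|}{\lambda}\to\infty .
\]
Then a global minimizer exists with probability tending to one. Let $\bh$ be any local minimizer satisfying \eqref{eq:est}, for instance a global one. Then
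\begin{itemize}
\item[(a)] $\PP\big(\{j\ge1:\hat\beta_j\ne0\}=S\setminus\{0\}\big)\to1$;
\item[(b)] for any deterministic nonzero vectors $\uu_n\in\R^s$,
\[
\frac{\sqrt n\,\uu_n^\top(\bh-\bs)_S}{(\uu_n^\top\mathbf A^{-1}\mathbf B\mathbf A^{-1}\uu_n)^{1/2}}\xrightarrow{d}N(0,1).
\]
\end{itemize}
\end{theorem}

For fixed $p$ and $\bs$, the conditions on $\lambda$ reduce to $\lambda\to0$ and $\sqrt n\lambda\to\infty$, as in \citet{va}. In general, if the nonzero slopes are bounded away from zero, a suitable $\lambda$ exists as soon as $s^2+s\log p=o(n)$.

\subsection{Robustness properties}

\citet{va} show that the finite-sample breakdown point can equal one, and point out that this says little. Indeed, an estimator that is always zero has the same property. Theorems~\ref{th:main} and~\ref{th:rate} instead control the distance to the truth, uniformly over all replacements of responses and covariates. The fraction of outliers allowed in P2 does not depend on $n$ or $p$.

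The term $\varepsilon$ in Theorem~\ref{th:main} has the right order. Let $x_1$ be Bernoulli with mean $\varepsilon/2$, let $\beta_{*1}\in\{0,1\}$, and let the other coefficients vanish. With probability at least $1/2$, at most $\varepsilon n$ observations have $x_1=1$. Replacing all of them by a fixed point makes the two models indistinguishable. By \eqref{eq:D} and the triangle inequality, every estimator then has $D\gtrsim\varepsilon$ with probability at least $1/4$ in one of the two models. We do not claim that the dependence on $\varepsilon$ in Theorem~\ref{th:rate} is optimal.

\section{Conclusion}\label{sec:con}

For a penalized MT-estimator to be consistent in high dimensions, the penalty must be small at the true parameter and at least of order $\tau_n^2$ at $\tau_n$. A convex coordinatewise penalty can meet both demands only for signals of limited $\ell_1$ norm. SCAD and MCP meet them for sparse signals of any size, attain the minimax rate, and keep the oracle property. This is a reason to use bounded penalties with bounded losses.

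Our assumptions on the loss are stronger than those needed for consistency alone in fixed dimension, and the constants have not been optimized for practical use. The risk bounds apply to the output of an algorithm whenever it satisfies \eqref{eq:est}, but we do not prove that a particular algorithm does so.

\appendix

\section{Proofs}\label{sec:proofs}

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $p$.

\subsection{Verification of the assumptions}

For a law $G$ on $\R$ put $\Gamma_G(\gamma)=\int\rho(u-\gamma)\,dG(u)$. Call $G$ \emph{regular} if $\Gamma_G$ has a unique minimizer $\gamma_G$ and $\Gamma_G''(\gamma_G)>0$.

\begin{lemma}\label{le:reg}
Assume A1 and let $G$ be regular. There are $c>0$ and a weak neighbourhood of $G$ in which every $G'$ is regular and satisfies
\[
\Gamma_{G'}(\gamma)-\Gamma_{G'}(\gamma_{G'})\ge c\min\{1,(\gamma-\gamma_{G'})^2\}\quad\text{for all }\gamma .
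\]
Moreover $\gamma_{G'}\to\gamma_G$ as $G'\to G$.
\end{lemma}

\begin{proof}
The functions $\rho$ and $\rho''$ are bounded and Lipschitz, so $\Gamma_{G'}\to\Gamma_G$ and $\Gamma''_{G'}\to\Gamma''_G$ uniformly on $\R$ as $G'\to G$. Take a small open interval around $\gamma_G$ on which $\Gamma_G''\ge2c'>0$. Since $\Gamma_G$ is continuous and tends to $1>\min\Gamma_G$ at infinity, its infimum outside the interval exceeds its minimum by some $2c''>0$. For $G'$ near $G$, the same two statements hold with $c'$ and $c''$. This gives regularity and the inequality. The interval can be arbitrarily short, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:ex}]
The point mass $\delta_0$ is regular by A1. So is a centred normal law with density $\varphi$, because
\[
\Gamma_G'(\gamma)=\int_0^\infty\psi(u)\{\varphi(u-\gamma)-\varphi(u+\gamma)\}\,du
\]
has the sign of $\gamma$, and $\Gamma_G''(0)=-2\int_0^\infty\psi\varphi'>0$. Lemma~\ref{le:reg} now proves (a), with $K=V=\max\{1,\|\psi'\|_\infty\}$.

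For (b), let $\mu=e^\eta$ and let $G_\mu$ be the law of $\sqrt y-\sqrt\mu$. Setting $G_0=\delta_0$ and $G_\infty=N(0,1/4)$ gives a weakly continuous family of regular laws indexed by the compact set $[0,\infty]$. Lemma~\ref{le:reg} yields A2, the continuity of $M$, and $|M(\eta)-\sqrt\mu|\le C$. Uniqueness of the minimizer and $t\ge0$ give $M\ge0$.

For bounded $\phi$, the first two derivatives of $\eta\mapsto\E_\eta\phi(y)$ are $\E_\eta(y-\mu)\phi(y)$ and $\E_\eta\{(y-\mu)^2-\mu\}\phi(y)$. They are bounded by $\sqrt\mu\|\phi\|_\infty$ and $2\mu\|\phi\|_\infty$. The implicit function theorem, applied to $\E_\eta\psi(\sqrt y-M(\eta))=0$, gives $M'=U_1/U_2$, where
\[
U_1=\E_\eta(y-\mu)\psi(\sqrt y-M(\eta)),\qquad U_2=\E_\eta\psi'(\sqrt y-M(\eta))\ge2\kappa_0 .
\]
Hence $|U_1|+|M'|\le C\sqrt\mu$. Both $U_1$ and $U_2$ are locally Lipschitz, with $|U_1'|\le C\mu$ and $|U_2'|\le C\sqrt\mu$ almost everywhere. So $M'$ is locally Lipschitz and $|M''|\le C\mu$ almost everywhere. The derivative of $\ell'(y,\cdot)$ is $\psi'M'^2-\psi M''$. It is bounded by $C\mu$, and it vanishes unless $|\sqrt y-M(\eta)|\le C$, in which case $\mu\le C(1+y)$. This gives $K$ and $V$.

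It remains to prove $M'>0$. Since $\psi(\sqrt y-M(\eta))$ has mean zero,
\[
U_1=\E_\eta\{y-M(\eta)^2\}\psi(\sqrt y-M(\eta)),
\]
and the integrand is nonnegative. If $U_1=0$, then $\psi(\sqrt y-M(\eta))=0$ for all integers $y\ge0$. The constant $M(\eta)$ then solves the implicit equation at all nearby $\eta'$, so $M$ is locally constant, a contradiction. This also shows that $\E_\eta\psi^2(\sqrt y-M(\eta))>0$.

Finally, $\E_\eta(\sqrt y-\sqrt\mu)^2\le1$. For a large tuning constant $c$, the laws of $(\sqrt y-\sqrt\mu)/c$ are therefore all close to $\delta_0$, and are regular by Lemma~\ref{le:reg}. Some integer $y$ has $0<\sqrt y-M(\eta)\le1$, and $\psi(\cdot/c)>0$ on $(0,1]$ for large $c$. Thus $U_1>0$ and $M$ is strictly increasing.
\end{proof}

\begin{lemma}\label{le:design}
Condition \eqref{eq:sb} implies B1, with $\kappa$ depending only on $r$, the family and the loss. For fixed $p$, $\bs$ and law of $\x$, condition \eqref{eq:sb} holds for some $r>0$ if $\PP(\uu^\top\x=0)<1$ for all $\uu\neq\mathbf 0$.
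\end{lemma}

\begin{proof}
As $M'$ is continuous and positive, $|M(\eta+a)-M(\eta)|\ge c\min\{1,|a|\}$ for $|\eta|\le1/r$. The first claim follows from \eqref{eq:D}. If the second failed, \eqref{eq:sb} would fail along some $r_l\to0$ and unit vectors $\uu_l\to\uu$. Fatou's lemma would then give $\PP(\uu^\top\x\ne0)=0$.
\end{proof}

\subsection{Proofs of the consistency results}

Let $\E_n$ denote the average over the clean sample, and define
\[
f_\h(y,\x)=\ell(y,\x^\top(\bs+\h))-\ell(y,\x^\top\bs),\qquad F(\h)=\tfrac12\E f_\h-\E_nf_\h .
\]
Then $\E f_\h=D(\bs+\h)$. By A1 and \eqref{eq:D},
\begin{equation}\label{eq:bern}
|f_\h|\le1,\qquad\E f_\h^2\le\nu\,\E f_\h .
\end{equation}
Let $H(q)=q\log(eN/q)$ and $H(0)=0$. On $[0,N]$ this function is concave and nondecreasing. Maximizing $H(q)-qn\tau^2$ over $q$ shows that
\begin{equation}\label{eq:H}
H(q)\le qn\tau^2+Ne^{-n\tau^2}.
\end{equation}

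\begin{lemma}[Sparse vectors]\label{le:sparse}
With probability at least $1-\delta$,
\[
nF(\h)\le40\nu\{H(\|\h\|_0)+\log(1/\delta)\}\qquad\text{for all }\h\in\R^{p+1}.
\]
\end{lemma}

\begin{proof}
Since $F(\mathbf0)=0$ and $F\le3/2$, only $1\le\|\h\|_0\le n$ matters. Fix a set $T$ of $q\le n$ coordinates, and let $Z=\sup nF(\h)$ over the vectors supported in $T$.

Write $f=f_\h$ and $\bar f=f-f^2/(4\nu)$, so that $\bar f^2\le2f^2$. By \eqref{eq:bern},
\[
F(\h)\le(\E-\E_n)f-\frac{\E f^2}{2\nu}=(\E-\E_n)\bar f-\frac{(\E+\E_n)f^2}{4\nu}.
\]
Let $\theta=1/(8\nu)$. By Jensen's inequality, $\E e^{\theta Z}$ is bounded by the corresponding moment in which $\E$ on the right is replaced by the average over an independent sample. Exchange the $i$th observations of the two samples according to independent random signs $e_i$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:sym}
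\E e^{\theta Z}\le\E\exp\Big[2\theta\sup_\h\sum_{i=1}^n\Big\{e_i\bar f_\h(y_i,\x_i)-\frac{f_\h^2(y_i,\x_i)}{4\nu}\Big\}\Big].
\end{equation}
Condition on the sample. For a single $\h$, the expectation over the signs is at most
\[
\exp\Big[\Big\{4\theta^2-\frac{\theta}{2\nu}\Big\}\sum_if_\h^2(y_i,\x_i)\Big]=1 .
\]

We now reduce the supremum to a maximum. Each $\ell(y_i,\cdot)$ is continuous, takes values in $[0,1]$, and has at most two monotone pieces. Put $\gamma=q/n$. Cut the line between the pieces and, in each piece, at one point for each attained level $j\gamma\in(0,1)$, where $j$ is an integer. This uses at most $3/\gamma$ cuts, and $\ell(y_i,\cdot)$ oscillates by at most $\gamma$ on each resulting interval.

The intervals containing the $n$ numbers $\x_i^\top(\bs+\h)$ are determined by at most $3n^2/q$ affine inequalities in $\h\in\R^T$. Recall that $l\ge q$ affine inequalities in $\R^q$ have at most $\sum_{j\le q}\binom lj\le(el/q)^q$ patterns of truth values. So there are at most $(3n/q)^{2q}$ patterns. Choose one $\h$ for each. Every summand in \eqref{eq:sym} is a $2$-Lipschitz function of $f_\h(y_i,\x_i)\in[-1,1]$, so the supremum exceeds the maximum over the chosen vectors by at most $2n\gamma=2q$. Hence
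\[
\E e^{\theta Z}\le(3n/q)^{2q}e^{q/2}.
\]

There are at most $e^{H(q)}$ sets $T$ of size $q$. Apply Markov's inequality to each, with failure probability $\delta2^{-q}e^{-H(q)}$. With probability at least $1-\delta$, for all $T$,
\[
\theta Z\le2q\log(3n/q)+q/2+H(q)+q\log2+\log(1/\delta)\le5H(q)+\log(1/\delta).\qedhere
\]
\end{proof}

\begin{lemma}[Rounding]\label{le:round}
Fix the data and $\h$. Let $\h'$ be an auxiliary random vector with independent coordinates, finitely many values and mean $\h$. Denote its expectation and variance by $\E'$ and $\var'$. Then
\[
\tfrac12D(\bs+\h)-\{L_n(\bs+\h)-L_n(\bs)\}\le\E'F(\h')+\frac{\sigma^2}2\sum_j\var'(h_j')+2\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $F_I(\h)=\frac12\E f_\h-n^{-1}\sum_{i\in I}f_\h(y_i,\x_i)$. Since $|f_\h|\le1$, the left side is at most $F_I(\h)+\varepsilon$, and $F_I\le F+\varepsilon$ everywhere. Expand $\ell(y,\cdot)$ at $\x^\top(\bs+\h)$. The linear term has $\E'$-mean zero, so A3 gives
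\[
|\E'f_{\h'}(y,\x)-f_\h(y,\x)|\le\tfrac12K(y)\sum_jx_j^2\var'(h_j').
\]
By \eqref{eq:sigma}, $F_I(\h)\le\E'F_I(\h')+\frac12\sigma^2\sum_j\var'(h'_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We work on the event of Lemma~\ref{le:sparse}, which depends only on the clean sample. Given $\be$ and $\tau>0$, define a random vector $\be'$ with independent coordinates as follows. If $\beta_j=0$ or $\sigma|\beta_j|\ge\tau$, put $\beta_j'=\beta_j$. Otherwise put $\beta'_j=\operatorname{sign}(\beta_j)\tau/\sigma$ with probability $\sigma|\beta_j|/\tau$, and $\beta'_j=0$ with the remaining probability. Then $\E'\be'=\be$ and
\[
\sigma^2\sum_j\var'(\beta_j')\le\sum_j\min\{\tau^2,\sigma\tau|\beta_j|\}=\tau^2\,\E'\|\be'\|_0 .
\]
Round $\bs$ independently in the same way, at a level $\tau_*$, and let $\h'=\be'-\bs'$. By concavity and monotonicity,
\[
H(\|\h'\|_0)\le H(\|\be'\|_0)+H(\|\bs'\|_0).
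\]
Insert Lemma~\ref{le:sparse} into Lemma~\ref{le:round}, apply \eqref{eq:H} to these two terms with $\tau$ and $\tau_*$, and take the infimum over both levels. We obtain, for all $\be$,
\[
\tfrac12D(\be)\le L_n(\be)-L_n(\bs)+C_0\Big\{Q(\be)+Q(\bs)+\frac{\log(1/\delta)}n\Big\}+2\varepsilon .
\]
Now take $\be=\bh$, and use \eqref{eq:est} and $C_0Q\le P+\Delta(P)$. The terms $P(\bh)$ cancel and the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:cons}]
(a) Apply \eqref{eq:def} with $U=\{0,\dots,p\}$ and $\tau^2=(\log n)/n$. This gives $\Delta(P)=O((\log n)/n)$ uniformly in $P$. Theorem~\ref{th:main} with $\delta=n^{-2}$ and the Borel--Cantelli lemma give $D(\bh)\to0$ almost surely. Conclude by Lemma~\ref{le:design}.

(b) Concavity, monotonicity and \eqref{eq:level} give $J(u)\ge2C_0\bar\sigma\min\{\tau_n^2,\tau_nu\}$. When $\sigma\le\bar\sigma$, we may apply \eqref{eq:def} with $U=\{0\}$ and $\tau=\sqrt2\tau_n$. Hence $\Delta(P)\le C_0(2\tau_n^2+2n/p)\to0$.
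\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nec}]
Put $k=0$ in case (a), and let $n$ be large.

\emph{The covariates.} Let $b=\lfloor\log(p/n)\rfloor\ge1$, $q=\lceil n/b\rceil$ and $d=qb$. Then
\[
n\le d\le2n,\qquad\tau_n^{-2}\le q\le4\tau_n^{-2}.
\]
Let $x_1,\dots,x_k$ and the entries of $\w\in\R^d$ be independent $N(0,1)$ variables. Split $\w$ into $q$ blocks $\w^{(1)},\dots,\w^{(q)}$ of length $b$. As further covariates take all the variables $\boldsymbol\zeta^\top\w^{(l)}/\sqrt b$, where $l\le q$ and $\boldsymbol\zeta\in\{-1,1\}^b$ has first entry $1$. So far there are $k+q2^{b-1}\le n2^b\le p$ covariates. If $p\le7n$, then $b=1$, and we complete the list with independent $N(0,1)$ variables. Otherwise we complete it with copies of the last covariate.

Put $|\h|^2=\E(\x^\top\h)^2$. Each $\x^\top\h$ is an affine function of a standard normal vector of dimension at most $7n$, with a coefficient vector of Euclidean norm $|\h|$. An $n\times l$ standard normal matrix has operator norm at most $\sqrt n+\sqrt l+u$ with probability at least $1-e^{-u^2/2}$ \citep{davidson}. The column of ones adds at most $\sqrt n$. So, with probability tending to one,
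\begin{equation}\label{eq:op}
\E_n(\x^\top\h)^2\le25|\h|^2\qquad\text{for all }\h .
\end{equation}

\emph{Local bounds.} Let $\eta=\x^\top\bs$ and $\xi=\ell'(y,\eta)$. There is a constant $C_*$ such that $|\xi|\le C_*$ and, for all $y$ and $u$,
\begin{equation}\label{eq:loc}
-C_*|u|\le\ell(y,\eta+u)-\ell(y,\eta)\le\xi u+C_*u^2 .
\end{equation}
In case (b) this follows from A1. In case (a), where $\eta=0$, it follows from A1 and A3 for $|u|\le1$, and from the boundedness of $\ell$ and $\xi$ for $|u|>1$.

In both cases $|M(\eta+u)-M(\eta)|$ is at least a constant times $\min\{1,|u|\}$. Since $\x^\top\h$ is normal, the Paley--Zygmund inequality gives $\PP(|\x^\top\h|\ge|\h|/2)\ge3/16$. By \eqref{eq:D}, for some $c_*>0$,
\begin{equation}\label{eq:low}
D(\bs+\h)\ge c_*\min\{1,|\h|^2\}.
\end{equation}

\emph{A direction that fits the noise.} The $\xi_i$ are independent of the $\w_i$, their law does not depend on $n$, and $v^2=\E\xi^2>0$. Given the $\xi_i$, the vector $\mathbf z=\sum_i\xi_i\w_i$ is centred normal with covariance $(\sum_i\xi_i^2)\mathbf I_d$. Since $d\ge n$ and $\sqrt{2/\pi}>1/2$, the law of large numbers gives
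\begin{equation}\label{eq:z}
\|\mathbf z\|_1/(n\sqrt d)\ge v/2
\end{equation}
with probability tending to one. From now on assume \eqref{eq:op} and \eqref{eq:z}, neither of which involves $J$.

Put $a=\min\{1,v/(100C_*)\}$. Up to an overall sign, each block of $\operatorname{sign}(\mathbf z)$ is one of the patterns $\boldsymbol\zeta$. So there is a vector $\h^\circ$ with $q$ nonzero entries, all equal to $\pm a/\sqrt q$ and located after coordinate $k$, such that $\x^\top\h^\circ=-a\operatorname{sign}(\mathbf z)^\top\w/\sqrt d$. It satisfies
\[
|\h^\circ|=a,\qquad\E_n(\xi\,\x^\top\h^\circ)\le-av/2,\qquad P(\h^\circ)\le qJ(\tau_n)\le4J(\tau_n)/\tau_n^2 .
\]

\emph{Comparison.} Let $\bh$ be as in the statement and put $r=|\bh-\bs|$. Let $\h^1$ agree with $\bh-\bs$ in coordinates $0,\dots,k$ and vanish elsewhere. By orthogonality, $\|\h^1\|=|\h^1|\le r$ and $|\h^1+\h^\circ|^2\le r^2+a^2$. The vector $\tilde\be=\bs+\h^1+\h^\circ$ has $P(\tilde\be)\le P(\bh)+P(\h^\circ)$. By \eqref{eq:op} and \eqref{eq:loc},
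\begin{align*}
L_n(\tilde\be)-L_n(\bs)&\le-av/2+5C_*r+25C_*(r^2+a^2),\\
L_n(\bh)-L_n(\bs)&\ge-5C_*r .
\end{align*}
Since $25C_*a^2\le av/4$ and $\bh$ is optimal up to $c$,
\[
av/4\le c+10C_*r+25C_*r^2+4J(\tau_n)/\tau_n^2 .
\]
If $c<c_*$, then $D(\bh)\le c$ and \eqref{eq:low} give $r^2\le c/c_*$. For small enough $c\le1$ we conclude that $J(\tau_n)/\tau_n^2\ge av/32\ge c$ and $r\le1/2$.

In case (b), $\|\h^1\|\le1/2$ gives $|\hat\beta_j|\ge R/2$ for $1\le j\le k$. Hence
\[
kJ(R/2)\le P(\bh)\le L_n(\mathbf0)+c\le2 .
\]
If $J$ is convex, then $J(R/2)\ge RJ(\tau_n)/(2\tau_n)\ge cR\tau_n/2$, because $\tau_n\le R/2$. This proves \eqref{eq:convex}.
\end{proof}

\subsection{Proofs of the rates of convergence}

\begin{proof}[Proof of Corollary~\ref{co:minimax}]
The deficit is zero. Evaluate the penalty in \eqref{eq:ic} at $\bs$ and $\tau^2=\log(eN/s)/n$. For MCP, $\sup J=C_0\tau^2$, so
\[
P(\bs)\le C_0s\tau^2+C_0s/(en)\le2C_0s\tau^2 .
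\]
For SCAD, $\sup J$ is larger by the factor $(\alpha+1)C_0\hat\sigma^2/2\ge1$. Apply Theorem~\ref{th:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
\emph{Localization.} Take $C_1\ge C_0\bar\sigma$. By P1 we may apply \eqref{eq:def} with $U=S$. For small $c_1$, Theorem~\ref{th:main} and P2 give $D(\bh)<\kappa$ outside an event of probability $\delta$. Then B1 implies
\begin{equation}\label{eq:curv}
D(\bh)\ge\kappa\|\bh-\bs\|^2 .
\end{equation}
We also take $c_1\le1/e$. Then P2 forces $n\tau^2\ge1$, which we assume from now on.

\emph{A bound on a lattice.} Let $\theta=1/(2\nu)$. By \eqref{eq:bern} and the inequality $e^u\le1+u+u^2$ for $|u|\le1$, we have $\E e^{-\theta f_\h}\le\exp(-\theta\E f_\h/2)$. Hence $\E e^{\theta nF(\h)}\le1$ for each $\h$.

Put $\omega_j=n^{-1/2}$ for $j\in S$ and $\omega_j=\tau$ otherwise. Consider the lattice of vectors with $h_j=z_j\omega_j/\bar\sigma$, $z_j\in\mathbb Z$, and give such a vector the weight $\pi(\h)=\exp(-\sum_jn\omega_j^2|z_j|)$. Since $n\omega_j^2\ge1$, the total weight is at most
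\[
\prod_j(1+4e^{-n\omega_j^2})\le\exp\{4(s+pe^{-n\tau^2})\}.
\]
Write $r_n=\{s+pe^{-n\tau^2}+\log(1/\delta)\}/n$, and apply Markov's inequality to $\sum_\h\pi(\h)e^{\theta nF(\h)}$. With probability at least $1-\delta$, every lattice point satisfies
\[
F(\h)\le2\nu\bar\sigma\sum_j\omega_j|h_j|+8\nu r_n .
\]

For arbitrary $\h$, round each $h_j$ independently to its two neighbouring lattice values, preserving the mean. Since $0$ is a lattice value, $\E'|h_j'|=|h_j|$ and $\var'(h_j')\le\omega_j|h_j|/\bar\sigma$. With $C_3=3\nu\bar\sigma$, Lemma~\ref{le:round} gives
\begin{equation}\label{eq:l1}
\tfrac12D(\bs+\h)\le L_n(\bs+\h)-L_n(\bs)+C_3\Big\{\sqrt{\frac sn}\,\|\h\|+\tau\sum_{j\notin S}|h_j|\Big\}+8\nu r_n+2\varepsilon .
\end{equation}

\emph{Conclusion.} Take also $C_1\ge\max\{2C_3,4C_3^2/\kappa\}$. Then, for all $u\ge0$,
\[
C_3\tau u\le\tfrac12C_1\min\{\tau^2,\tau u\}+\kappa u^2/8 .
\]
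Let $\h=\bh-\bs$. Combining this inequality with \eqref{eq:est}, P1, \eqref{eq:curv} and \eqref{eq:l1} yields
\[
\frac\kappa4\|\h\|^2+\frac{C_1}2Q_\tau(\bh)\le\Big(a+C_3\sqrt{\frac sn}\Big)\|\h\|+8\nu r_n+2\varepsilon .
\]
The first term on the right is at most $\kappa\|\h\|^2/8+4(a^2+C_3^2s/n)/\kappa$, and the bound follows. We used only that $S$ contains $0$ and the support of $\bs$.
\end{proof}

\subsection{Proof of the oracle property}

\begin{lemma}\label{le:taylor}
Let $v(\eta)=\Gamma_\eta''(M(\eta))M'(\eta)^2$. For all $\eta$ and $a$,
\[
|\E_\eta\ell'(y,\eta+a)-v(\eta)a|\le CV(\eta)^{3/2}a^2 .
\]
\end{lemma}

\begin{proof}
Write $V=V(\eta)$. We have $\E_\eta\ell'(y,\eta+a)=M'(\eta+a)\Gamma'_\eta(M(\eta+a))$, which vanishes at $a=0$. If $|a|>V^{-1/2}$, both terms on the left side of the claim are at most $CV|a|\le CV^{3/2}a^2$ by A3.

Let $|a|\le V^{-1/2}$. By A3,
\[
M'(\eta+a)=M'(\eta)+O(V|a|),\qquad M(\eta+a)-M(\eta)=M'(\eta)a+O(Va^2).
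\]
These two quantities are $O(V^{1/2})$ and $O(V^{1/2}|a|)$ respectively. Since $\Gamma_\eta''$ is bounded and Lipschitz uniformly in $\eta$,
\[
\Gamma'_\eta(M(\eta+a))=\Gamma_\eta''(M(\eta))M'(\eta)a+O(Va^2).
\]
Multiplying by $M'(\eta+a)$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:oracle}]
The assumptions imply $s^2/n\to0$. They also allow us to choose a deterministic sequence $\tau$ with $n\tau^2/(s+\log p)\to\infty$ and $\lambda/\tau\to\infty$ in probability. For any fixed $\bar\sigma$ and $\delta$, \eqref{eq:J} and Remark~\ref{re:rate} show that P1, with $a=0$, and P2 hold with probability tending to one. Since $\sigma=O_\PP(1)$, Theorem~\ref{th:rate} gives, uniformly over all solutions of \eqref{eq:est},
\begin{equation}\label{eq:or}
\|\hat\h\|^2+Q_\tau(\bh)=O_\PP(s/n)=o_\PP(\tau^2),\qquad\hat\h=\bh-\bs .
\end{equation}
So the solution set of \eqref{eq:est} is compact with probability tending to one, and then a global minimizer exists. It also follows that $\max_{j\notin S}|\hat\beta_j|<\tau$ with probability tending to one, and that $\sum_{j\notin S}|\hat\beta_j|=o_\PP(\tau)$.

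(a) We first bound the gradient at $\bs$, by a self-normalization argument as in \citet{bercu}. A nonnegative function with $K$-Lipschitz derivative satisfies $\ell'^2\le2K\ell$, so $\ell'(y,\eta)^2\le2K(y)$. The variables $\xi_{ij}=\ell'(y_i,\x_i^\top\bs)x_{ij}$ are centred, and $\sum_i(\xi_{ij}^2+\E\xi_{ij}^2)\le2n\sigma^2$. The inequality $e^{u-u^2/2}\le1+u+u^2/2$ gives
\[
\E\exp\{\theta\xi_{ij}-\theta^2(\xi_{ij}^2+\E\xi_{ij}^2)/2\}\le1\qquad\text{for all }\theta\in\R .
\]
By Markov's inequality, $\PP(|\partial_jL_n(\bs)|>u,\ \sigma\le\bar\sigma)\le2e^{-nu^2/(4\bar\sigma^2)}$. A union bound gives $\max_j|\partial_jL_n(\bs)|=o_\PP(\tau)$.

Let $\mathbf W=\E_nK(y)\x_S\x_S^\top$. By B2, $\E\mathbf W$ has bounded operator norm, and the expected squared Frobenius norm of $\mathbf W-\E\mathbf W$ is $O(s^2/n)$. Hence $\|\mathbf W\|_{\rm op}=O_\PP(1)$. By A3 and the Cauchy--Schwarz and triangle inequalities,
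\[
\max_j|\partial_jL_n(\bh)-\partial_jL_n(\bs)|\le\sigma\Big\{\|\mathbf W\|_{\rm op}^{1/2}\|\hat\h_S\|+\sigma\sum_{j\notin S}|\hat\beta_j|\Big\}=o_\PP(\tau).
\]
Thus $\max_j|\partial_jL_n(\bh)|=o_\PP(\tau)$. With probability tending to one, $J'\ge\lambda/2>\tau$ on $(0,\tau)$. A nonzero $\hat\beta_j$ with $j\notin S$ would then contradict the stationarity condition $|\partial_jL_n(\bh)|=J'(|\hat\beta_j|)$. On the other hand, \eqref{eq:or} gives $|\hat\beta_j|>\alpha\lambda$ for all $j\in S\setminus\{0\}$ with probability tending to one. This proves (a). On the same event the penalty is locally constant in the coordinates of $S$, so $\partial_jL_n(\bh)=0$ for $j\in S$.

(b) We now regard $\h$ and $\hat\h$ as vectors in $\R^S$. By Lemma~\ref{le:taylor}, B2 and H\"older's inequality, $D(\bs+\h)=\frac12\h^\top\mathbf A\h+O(\|\h\|^3)$. So B1 makes $\mathbf A$ invertible. Put $\mathbf b=\mathbf A^{-1}\uu_n/\|\mathbf A^{-1}\uu_n\|$, $\eta=\x^\top\bs$ and
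\[
\phi_\h=\mathbf b^\top\x_S\{\ell'(y,\eta+\x_S^\top\h)-\ell'(y,\eta)\}.
\]
The same three facts give $\E\phi_\h=\mathbf b^\top\mathbf A\h+O(\|\h\|^2)$, uniformly in $n$.

As a function of $\x_S^\top\h$, the variable $\phi_\h$ vanishes at zero and is Lipschitz with constant $K(y)|\mathbf b^\top\x_S|$. The contraction inequality \citep[Theorem 4.12]{ledoux} states that applying $1$-Lipschitz maps that vanish at zero to the summands of a Rademacher process at most doubles its expected absolute supremum. Together with symmetrization and B2, it gives
\[
\E\sup_{\|\h\|\le r}|(\E_n-\E)\phi_\h|\le\frac{4r}{\sqrt n}\big\{\E K(y)^2(\mathbf b^\top\x_S)^2\|\x_S\|^2\big\}^{1/2}\le Cr\sqrt{\frac sn}.
\]
Take $r$ a large multiple of $\sqrt{s/n}$. By \eqref{eq:or} and the equations $\partial_jL_n(\bh)=0$ for $j\in S$,
\[
\sqrt n\,\mathbf b^\top\mathbf A\hat\h=-\sqrt n\,\E_n\{\ell'(y,\eta)\mathbf b^\top\x_S\}+O_\PP(s/\sqrt n).
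\]
The remainder tends to zero. The summands on the right are centred. Their variance $\mathbf b^\top\mathbf B\mathbf b$ is bounded away from zero, and their fourth moment is bounded because $\ell'^4\le4K^2$. Lyapunov's theorem gives
\[
\sqrt n\,\mathbf b^\top\mathbf A\hat\h/(\mathbf b^\top\mathbf B\mathbf b)^{1/2}\xrightarrow{d}N(0,1),
\]
which is statement (b).
\end{proof}

\end{document}
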